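\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
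\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\f}{\bm{f}}
\newcommand{\be}{{\bm{\beta}}}
\newcommand{\te}{{\bm{\theta}}}
\newcommand{\de}{\bm{\delta}}
\newcommand{\ep}{\bm{\varepsilon}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\vs}{\bm{\varsigma}}
\newcommand{\Tb}{\overline{\Theta}_\beta}

\title{A Short Proof of the Asymptotic Efficiency of Splitting Estimators in Nonlinear Multivariate Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lie--Trotter (LT) and Strang (S) splitting schemes give explicit pseudo-likelihoods for a discretely observed stochastic differential equation with additive noise. Pilipovic, Samson and Ditlevsen showed that the resulting estimators are consistent and asymptotically efficient when the drift is only one-sided Lipschitz. We give a short proof. One Taylor expansion and one Gaussian integration by parts compare either objective function, uniformly in the parameter, with the sum of a Gaussian covariance contrast and a least-squares contrast for the drift. The same error bound yields both consistency and asymptotic normality. Neither the objective function nor the nonlinear flow is differentiated in the parameter, and no convergence theory for the schemes is used. The proof also covers the untruncated pseudo-likelihoods, and it shows that asymptotic normality needs no assumption on the inverse flow.
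\end{abstract}

\section{Introduction}

Many noisy dynamical systems are described by a stochastic differential equation (SDE)
\begin{equation}\label{eq:SDE}
\mathrm{d}\X_t=\F(\X_t;\be)\dif t+\Sg\dif\W_t,\qquad \X_0=\x_0 .
\end{equation}
The statistical task is to recover $\be$ and $\Sg\Sg^\top$ from $N$ observations taken $h$ time units apart. For a nonlinear drift the transition density is rarely explicit, so it is replaced by the density of a numerical scheme.

The classical choice is the Euler--Maruyama scheme (Florens-Zmirou, 1989; Yoshida, 1992). Kessler (1997) added higher-order corrections, and his proof has become the usual pattern. It takes limits of the objective function on two scales, then proves convergence of the Hessian and a central limit theorem for the score. S{\o}rensen (2024) gives a general theory in terms of estimating functions. Ganguly (2024) allows polynomially growing coefficients for two-stage estimators built from the realized covariance and the Euler likelihood.

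Pilipovic, Samson and Ditlevsen (2024), cited below as PSD, introduced the LT and S estimators. Their main result consists of consistency (PSD, Theorem 5.1) and asymptotic normality with the efficient covariance (PSD, Theorem 5.2). Their proof follows Kessler's pattern, which is laborious here because the S density is not Gaussian. It uses generator expansions, a nonlinear Gr\"onwall inequality, the $L^p$ convergence of the S scheme, seven uniform limits of triangular arrays, the limit of the Hessian, and eleven conditions on the score. Later work treats second-order equations (Pilipovic et al., 2025), multiplicative noise (Pilipovic et al., 2026; Fang et al., 2026) and the choice of splitting (Jensen et al., 2026). We know of no shorter published proof of the original result.

Our approach is to compare the values of the objective function with those of a simpler one. Huzak (2018) compares the Euler and continuous-time likelihoods uniformly, together with two derivatives. The closest strategy is that of Nguyen (2026), who transfers asymptotics between likelihoods through a uniform $\oP(1)$ bound alone, for smooth Lipschitz drifts and polynomially decaying $h$. The sufficient conditions given there bound the error one transition at a time. In our comparison each transition contributes an error of order $h$, while $Nh\to\infty$, so the errors must be shown to cancel.

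They cancel because the trace terms of the objective function are exactly the divergence in the Gaussian integration-by-parts formula (Stein, 1981). A related link between Jacobians and divergences is known for the Onsager--Machlup functional (Dutra et al., 2014). The other devices are standard. We bound martingale fields by a Sobolev inequality, as in Yoshida (2011), and locate the minimizer by completing a square, as in Pollard (1985). The ergodic preliminaries use the Harnack inequality of Wang (1997), obtained by a change of measure as in Arnaudon et al.\ (2006).

The contributions are the following.
\begin{enumerate}
\item Both theorems of PSD are deduced from one estimate, Proposition \ref{prop:main}. The sampling conditions are unchanged, LT and S are treated together, and only two derivatives of the drift are used.
\item The result is proved for the full pseudo-likelihoods as well as for the truncations that appear in the theorems of PSD.
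\item The assumption on the inverse flow is shown to be unnecessary for asymptotic normality.
\end{enumerate}
The $L^p$ convergence theorem of PSD is neither used nor reproved.

Section \ref{sec:setup} fixes the model and the estimators. Section \ref{sec:aux} states the comparison, and Section \ref{sec:asym} states the two theorems. The proofs are collected in Supplementary Section \ref{sec:proofs}, and the textbook results they use are listed in Section \ref{sec:tools}.

\medskip\noindent\textbf{\emph{Notation}.}
Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or operator norm, and $D$ is the Jacobian in $\x$. For a positive definite $\V$, put $\langle\x,\y\rangle_\V=\x^\top\V^{-1}\y$ and $\|\x\|_\V^2=\langle\x,\x\rangle_\V$. The constant $C$ may change from line to line. Polynomial growth always means growth in $\x$, uniformly in $\be$. Probabilities refer to the true parameter.

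The symbol $R(a)$ stands for a random scalar, vector or matrix, possibly depending on $N$, a time index $k$ and the parameter $\te$, such that
\[
\E\sup_\te\|R(a)\|^p\le C_p\,a^p\qquad\text{for every }p\ge1,
\]
with $C_p$ independent of $k$ and $N$. By H\"older's inequality, $R(a)R(a')=R(aa')$. A sum of $N$ terms $R(a)$ is $\OP(Na)$, uniformly in $\te$.

\section{Problem setup}\label{sec:setup}

The process $\W$ in \eqref{eq:SDE} is a $d$-dimensional Brownian motion for a filtration $(\mathcal F_t)$. The drift is decomposed as
\[
\F(\x;\be)=\A(\be)(\x-\bb(\be))+\N(\x;\be).
\]
The parameters range over the closures of bounded open convex sets $\Theta_\beta\subset\mathbb R^r$ and $\Theta_\Sigma\subset\mathbb R^{d\times d}$, which contain the true values $\be_0$ and $\Sg_0$. Write
\[
\V=\Sg\Sg^\top,\qquad \mathcal V=\{\Sg\Sg^\top:\Sg\in\overline\Theta_\Sigma\},\qquad \te=(\be,\V)\in\Tb\times\mathcal V .
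\]
A subscript $0$ on $\F$, $\V$ or $\te$ indicates the true value, and the argument $\be$ is often omitted. The observation times are $t_k=kh$ for $0\le k\le N$, and $T=Nh$. Throughout, $h\to0$ and $T\to\infty$.

\subsection{Assumptions}

\begin{itemize}
\item[(A1)] $\A$, $\bb$ and $\N$ are $C^2$ in $(\x,\be)\in\mathbb R^d\times\Tb$, and $(\x-\y)^\top(\N(\x;\be)-\N(\y;\be))\le C\|\x-\y\|^2$ for all $\x,\y,\be$.
\item[(A2)] $\N$ and its derivatives up to order two have polynomial growth.
\item[(A3)] At $\te_0$, equation \eqref{eq:SDE} has an invariant probability $\nu_0$, with finite moments of all orders.
\item[(A4)] Every matrix in $\mathcal V$ is invertible.
\item[(A5)] $\F(\cdot\,;\be)=\F(\cdot\,;\be_0)$ only when $\be=\be_0$.
\end{itemize}
By (A4), $\mathcal V$ is a compact set of positive definite matrices. Among symmetric matrices, $\V_0$ is an interior point of $\mathcal V$. Indeed, $\V\mapsto\V^{1/2}\V_0^{-1/2}\Sg_0$ is a continuous right inverse of $\Sg\mapsto\Sg\Sg^\top$ that sends $\V_0$ to $\Sg_0$.

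\begin{remark}
These are the assumptions of PSD, with two requirements written out that are tacit there. First, their proof differentiates $\A$ and $\bb$ twice. Second, their Lemma 4.2 integrates arbitrary functions of polynomial growth against $\nu_0$, which requires finite moments. The corresponding ergodic theorem is an explicit hypothesis in Pilipovic et al.\ (2025). Section \ref{sec:example} shows that consistency is false if no moment condition is imposed.
\end{remark}

\subsection{Moments}

The following properties are often assumed in the literature. We derive them so that no further hypothesis is needed.

\begin{lemma}\label{lem:erg}
Under (A1)--(A4):
\begin{enumerate}
\item[(i)] $\sup_{t\ge0}\E\|\X_t\|^p<\infty$ for every $p\ge1$;
\item[(ii)] $T^{-1}\int_0^Tg(\X_t)\dif t\to\int g\dif\nu_0$ almost surely, for every continuous $\nu_0$-integrable $g$;
\item[(iii)] $\nu_0$ gives positive mass to every open ball.
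\end{enumerate}
Parts (ii) and (iii) do not use the moments of $\nu_0$.
\end{lemma}

Define the noise increment and the Euler residual at the true parameter by
\[
\bxi_k=\Sg_0(\W_{t_k}-\W_{t_{k-1}}),\qquad \ep_k=\X_{t_k}-\X_{t_{k-1}}-h\F_0(\X_{t_{k-1}}).
\]
By (i), $\X_t-\X_{t_{k-1}}=\Sg_0(\W_t-\W_{t_{k-1}})+R(h)=R(h^{1/2})$, with constants independent of $t\in[t_{k-1},t_k]$. Since $\ep_k-\bxi_k=\int_{t_{k-1}}^{t_k}(\F_0(\X_t)-\F_0(\X_{t_{k-1}}))\dif t$, Taylor's formula gives
\begin{equation}\label{eq:eps}
\ep_k=\bxi_k+\bxi_k'+R(h^2),\qquad
\bxi_k'=D\F_0(\X_{t_{k-1}})\,\Sg_0\int_{t_{k-1}}^{t_k}(\W_t-\W_{t_{k-1}})\dif t .
\end{equation}
Here $\bxi_k=R(h^{1/2})$ and $\bxi'_k=R(h^{3/2})$, and both are centered given $\mathcal F_{t_{k-1}}$.

\subsection{Splitting schemes}

Let $\f_t(\x;\be)$ be the flow of $\dot\x=\N(\x;\be)$. Assumption (A1) gives $\x^\top\N(\x)\le C(1+\|\x\|^2)$. Hence the forward flow exists, and $\|\f_t(\x)\|\le C(1+\|\x\|)$ for $0\le t\le1$. The linear equation $\mathrm d\X_t=\A(\X_t-\bb)\dif t+\Sg\dif\W_t$ has Gaussian transitions with mean and covariance
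\[
\bm\mu_h(\x)=\bb+e^{h\A}(\x-\bb),\qquad \Om_h=\int_0^he^{t\A}\,\V\, e^{t\A^\top}\dif t .
\]
One step of a splitting scheme applies $\f_{(1-\tau)h}$, then this Gaussian transition, then $\f_{\tau h}$. The choice $\tau=0$ is LT, and $\tau=1/2$ is S.

The S density involves the inverse flow $\f_{h/2}^{-1}=\f_{-h/2}$, and so needs one more assumption.
\begin{itemize}
\item[(A6)] There are a constant $C$ and events $\mathcal E_N$ with $\Pb(\mathcal E_N)\to1$ on which $\f_{-t}(\X_{t_k};\be)$ exists and has norm at most $C(1+\|\X_{t_k}\|)^C$, for all $k\le N$, $0\le t\le\tau h$ and $\be\in\Tb$.
\end{itemize}
For LT this condition is empty. For S it matters only when $h$ decays extremely slowly.

\begin{lemma}\label{lem:A6}
Under (A1)--(A4), condition (A6) holds whenever $Nh^m\to0$ for some $m\ge1$.
\end{lemma}

\begin{remark}
PSD ask that the inverse flow be ``defined asymptotically''. Their proofs take it to be everywhere defined and of polynomial growth; see the proofs of their Theorem 3.7, Corollary 3.8 and Proposition 4.3. That property implies (A6). It fails for $\N(x)=-x^3$, where $\f_{-h/2}(x)=x/\sqrt{1-hx^2}$ exists only for $|x|<h^{-1/2}$. For this drift, some restriction is needed even to define the S estimator, and Lemma \ref{lem:A6} provides one.
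\end{remark}

\subsection{Estimators}

Put $\Z_k(\be)=\f_{-\tau h}(\X_{t_k})-\bm\mu_h(\f_{(1-\tau)h}(\X_{t_{k-1}}))$. Up to a constant, minus twice the pseudo-log-likelihood is
\begin{equation}\label{eq:full}
N\log\det(\Om_h/h)+\sum_{k=1}^N\Big(\Z_k^\top\Om_h^{-1}\Z_k-2\log|\det D\f_{-\tau h}(\X_{t_k})|\Big).
\end{equation}
The theorems of PSD are stated for its truncation
\begin{equation}\label{eq:trunc}
N\log\det\V+\sum_{k=1}^N\Big(\frac1h\|\Z_k\|_\V^2-\langle\Z_k,\A\Z_k\rangle_\V+h\tr\A+2\tau h\tr D\N(\X_{t_k})\Big).
\end{equation}
From now on $\mathcal L_N$ is either \eqref{eq:full} or \eqref{eq:trunc}, with $\tau\in\{0,1/2\}$. The estimator $\hat\te_N=(\hat\be_N,\hat\V_N)$ is any measurable minimizer of $\mathcal L_N$ over $\Tb\times\mathcal V$. Its value outside $\mathcal E_N$ is irrelevant.

\subsection{An example: a heavy-tailed invariant law}\label{sec:example}

This example justifies the wording of (A3) and is not used later. Take $d=2$, $\Sg_0=\mathbf I$, $\beta_0=0$, $\bb=\bm0$, and
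\[
\A=\diag(0,-1),\qquad \N(u,v;\beta)=\big(-u/(1+u^2),\ u+\beta\big)^\top .
\]
The drift is smooth and globally Lipschitz. The first coordinate $U$ is a diffusion with bounded drift and Cauchy invariant law. For stationary $U$, the law of $\big(U_0,\int_{-\infty}^0e^t(U_t\dif t+\mathrm dW_t^{(2)})\big)$ is invariant for the pair. Thus every assumption holds except finiteness of the moments.

Variation of constants shows that the LT residual satisfies
\[
Z_k^{(2)}=c_hU_{t_{k-1}}+R(h^{1/2}),\qquad c_h=1-e^{-h}-he^{-h}>0 .
\]
Fix $h$ and let $N\to\infty$. Lemma \ref{lem:erg}(ii), applied to truncations of $u^2$, gives $T^{-1}\int_0^TU_t^2\dif t\to\infty$. The increments of $U$ within a step are $R(h^{1/2})$, so $\inf_\beta N^{-1}\sum_k(Z_k^{(2)})^2\to\infty$ in probability.

If a minimizer of \eqref{eq:trunc} has $\V$ in the interior of $\mathcal V$, then $V_{22}=(1+h^{-1})N^{-1}\sum_k(Z_k^{(2)})^2$. Since $\mathcal V$ is bounded, $\hat\V_N$ lies on its boundary with probability tending to one. By a diagonal argument the same holds when $h\to0$ slowly enough. The estimator is then inconsistent.

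\section{Auxiliary properties}\label{sec:aux}

Assumptions (A1)--(A6) are in force in this section. Uniformity in the parameter comes from two elementary lemmas.

\begin{lemma}\label{lem:lln}
Let $g(\x;\be)$ be $C^1$, and let $g$ and its first derivatives have polynomial growth. Then
\[
\sup_\be\Big|\frac1N\sum_{k=1}^Ng(\X_{t_{k-1}};\be)-\int g(\x;\be)\dif\nu_0(\x)\Big|\xrightarrow{\Pb}0 .
\]
\end{lemma}

\begin{lemma}\label{lem:mart}
For each $\be$, let $m_k(\be)$ be martingale differences for $(\mathcal F_{t_k})$. Suppose that they are $C^1$ in $\be\in\Tb$, and that $m_k$ and $\partial_\be m_k$ are $R(a)$. Then $M=\sum_{k=1}^Nm_k$ satisfies
\[
\|M\|_{C^{1/2}}:=\sup_\be\|M(\be)\|+\sup_{\be\ne\be'}\frac{\|M(\be)-M(\be')\|}{\|\be-\be'\|^{1/2}}=\OP(a\sqrt N).
\]
\end{lemma}

We now introduce the two simple contrasts. Let $\de_k(\be)=\F(\X_{t_{k-1}};\be)-\F_0(\X_{t_{k-1}})$ and $\Q_N=T^{-1}\sum_k\ep_k\ep_k^\top$, and set
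\[
\Lambda_N(\V)=\log\det\V+\tr(\V^{-1}\Q_N),\qquad
\Gamma_N(\be)=\sum_{k=1}^N\Big(h\|\de_k(\be)\|^2_{\V_0}-2\langle\bxi_k,\de_k(\be)\rangle_{\V_0}\Big).
\]
Neither depends on the splitting. The error of the comparison is measured by
\[
\eta_N=h\sqrt N+Nh^2 .
\]
We always have $\eta_N/T=N^{-1/2}+h\to0$, which will give consistency. If $Nh^2\to0$, then $\eta_N\to0$, which will give asymptotic normality.

\begin{proposition}[Comparison]\label{prop:main}
There are random variables $K_N=\OP(1)$ such that, on $\mathcal E_N$ and for all $(\be,\V)\in\Tb\times\mathcal V$,
\[
\big|\mathcal L_N(\be,\V)-N\Lambda_N(\V)-\Gamma_N(\be)\big|\le K_N\big(T\|\V-\V_0\|+\eta_N\big).
\]
\end{proposition}

The curvature of $N\Lambda_N$ absorbs the term $T\|\V-\V_0\|$, so the two estimation problems separate.

\begin{corollary}\label{cor:main}
$N\|\hat\V_N-\Q_N\|^2=\OP(\eta_N)$ and $\Gamma_N(\hat\be_N)-\min_\be\Gamma_N(\be)=\OP(\eta_N)$.
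\end{corollary}

\section{Asymptotics}\label{sec:asym}

For the objective function \eqref{eq:trunc}, the next two results are Theorems 5.1 and 5.2 of PSD.

\subsection{Consistency}

\begin{theorem}\label{thm:cons}
Suppose that (A1)--(A6) hold, $h\to0$ and $Nh\to\infty$. Then both the LT and the S estimator satisfy $\hat\be_N\xrightarrow{\Pb}\be_0$ and $\hat\V_N\xrightarrow{\Pb}\Sg_0\Sg_0^\top$.
\end{theorem}

\subsection{Asymptotic normality}

Let $\vs$ be the half-vectorization of $\V$, so that $\V=\sum_j\varsigma_j\mathbf E_j$ with constant symmetric matrices $\mathbf E_j=\partial_{\varsigma_j}\V$. Let $\Cm(\te_0)$ be block diagonal with blocks
\[
\Cm_\beta=\int\partial_\be\F(\x;\be_0)^\top\,\V_0^{-1}\,\partial_\be\F(\x;\be_0)\dif\nu_0(\x),\qquad
[\Cm_\varsigma]_{ij}=\frac12\tr\big(\mathbf E_i\V_0^{-1}\mathbf E_j\V_0^{-1}\big).
\]

\begin{theorem}\label{thm:clt}
Suppose that (A1)--(A5) hold and that $\Cm(\te_0)$ is positive definite. Let $h\to0$, $Nh\to\infty$ and $Nh^2\to0$. Then both the LT and the S estimator satisfy
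\[
\begin{bmatrix}\sqrt{Nh}\,(\hat\be_N-\be_0)\\ \sqrt N\,(\hat\vs_N-\vs_0)\end{bmatrix}\xrightarrow{d}\mathcal N\big(\bm0,\Cm(\te_0)^{-1}\big).
\]
\end{theorem}

The rates and the matrix $\Cm(\te_0)$ are those of the local asymptotic normality theorem of Gobet (2002). This is the sense in which the estimators are called efficient.

\begin{remark}
PSD also allow $\Sg$ to be restricted to diagonal matrices, with $\vs$ the diagonal of $\V$. The proofs cover this model once $\Q_N$ is replaced by its diagonal part, because traces against diagonal matrices are unaffected.
\end{remark}

\section{Conclusion}

Up to the error in Proposition \ref{prop:main}, the LT and S objective functions are a covariance contrast plus a least-squares contrast. The splitting enters only through martingale differences of size $h$ and remainders of size $h^2$. These add up to $h\sqrt N+Nh^2$. This accounts for the condition $Nh^2\to0$, and for the fact that the limit law is the same for every splitting. The comparison does not distinguish LT from S, so it says nothing about the finite-sample advantage of S reported by PSD.

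\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Adams, R. A. and Fournier, J. J. F. (2003). \emph{Sobolev Spaces}, 2nd ed. Academic Press.
\item Arnaudon, M., Thalmaier, A. and Wang, F.-Y. (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.} 130, 223--233.
\item Dutra, D. A., Teixeira, B. O. S. and Aguirre, L. A. (2014). Maximum a posteriori state path estimation: discretization limits and their interpretation. arXiv:1403.5194.
\item Fang, B., Span\`o, D. and Tamborrino, M. (2026). Splitting schemes and estimators for stochastic differential equations with H\"older multiplicative noise. arXiv:2605.16900.
\item Florens-Zmirou, D. (1989). Approximate discrete-time schemes for statistics of diffusion processes. \emph{Statistics} 20, 547--557.
\item Ganguly, A. (2024). Asymptotic analysis of estimators of ergodic stochastic differential equations. arXiv:2411.03623.
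\item Gobet, E. (2002). LAN property for ergodic diffusions with discrete observations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38, 711--737.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Huzak, M. (2018). Estimating a class of diffusions from discrete observations via approximate maximum likelihood method. \emph{Statistics} 52. arXiv:1607.06699.
\item Jensen, M. F., Cornelius, J. R. and Ditlevsen, S. (2026). Choosing optimal Strang splitting estimators of nonlinear stochastic differential equation models. arXiv:2607.21006.
\item Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. \emph{Scand. J. Statist.} 24, 211--229.
\item Nguyen, D. (2026). Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675.
\item Pilipovic, P., Samson, A. and Ditlevsen, S. (2024). Parameter estimation in nonlinear multivariate stochastic differential equations based on splitting schemes. \emph{Ann. Statist.} 52, 842--867. Numbering follows arXiv:2211.11884.
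\item Pilipovic, P., Samson, A. and Ditlevsen, S. (2025). Strang splitting for parametric inference in second-order stochastic differential equations. arXiv:2405.03606.
\item Pilipovic, P., Samson, A. and Ditlevsen, S. (2026). Strang splitting estimator for nonlinear multivariate stochastic differential equations with Pearson-type multiplicative noise. arXiv:2604.16645.
\item Pollard, D. (1985). New ways to prove central limit theorems. \emph{Econometric Theory} 1, 295--313.
\item S{\o}rensen, M. (2024). Efficient estimation for ergodic diffusion processes sampled at high frequency. arXiv:2401.04689.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\item Wang, F.-Y. (1997). Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields} 109, 417--424.
\item Yoshida, N. (1992). Estimation for diffusion processes from discrete observation. \emph{J. Multivariate Anal.} 41, 220--242.
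\item Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Ann. Inst. Statist. Math.} 63, 431--479.
\end{list}
\normalsize

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplementary Material}

\section{Proofs}\label{sec:proofs}

Section \ref{sec:prelim} proves the four background lemmas. The main argument is in Sections \ref{sec:comp}--\ref{sec:norm}.

\subsection{Proofs of the lemmas}\label{sec:prelim}

\begin{proof}[Proof of Lemma \ref{lem:erg}]
Let $\X^\x$ be the solution started at $\x$, and let $P_t$ be the transition semigroup. The process $\X^\x_t-\Sg_0\W_t$ solves an ordinary differential equation, so it is $C^1$ in $(t,\x)$. By (A1), $\|\X_t^\x-\X_t^\y\|\le C\|\x-\y\|$ for $t\le1$.

Consider $\Y_t=\X_t^{\y+t(\x-\y)}$. It runs from $\Y_0=\y$ to $\Y_1=\X_1^\x$, and it solves \eqref{eq:SDE} with an extra adapted drift of norm at most $C\|\x-\y\|$. Girsanov's theorem removes this drift by a density $L$ with $\E L^{-1}\le e^{C\|\x-\y\|^2}$. For measurable $g\ge0$, the Cauchy--Schwarz inequality gives
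\begin{equation}\label{eq:harnack}
(P_1g(\x))^2=(\E g(\Y_1))^2\le\E[L^{-1}]\,\E[Lg(\Y_1)^2]\le e^{C\|\x-\y\|^2}P_1(g^2)(\y).
\end{equation}

(i) Put $\x=\x_0$, divide by the exponential, and integrate over $\y$ against $\nu_0$. This yields $(P_1g(\x_0))^2\le C\int g^2\dif\nu_0$. For $t\ge1$ take $g=P_{t-1}\|\cdot\|^p$. Jensen's inequality and invariance give $(\E\|\X_t\|^p)^2\le C\int\|\y\|^{2p}\dif\nu_0(\y)$. For $t\le1$, take $p$-th moments in $\|\X_t\|\le\|\X_t^\y\|+C\|\x_0-\y\|$ and integrate against $\nu_0$.

(ii) By \eqref{eq:harnack}, all the laws $P_1(\x,\cdot)$ have the same null sets. These are therefore also the null sets of $\nu_0=\nu_0P_1$. If $\nu_0(B)>0$, then $P_1\mathbf 1_B>0$ everywhere, so $P_1\mathbf 1_B=\mathbf 1_B$ can hold $\nu_0$-a.e.\ only if $\nu_0(B)=1$. The ergodic theorem now gives (ii) for $\nu_0$-almost every starting point. The Markov property at time $1$ extends it to $\x_0$.

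(iii) Fix an open ball $B$. With positive probability, the path $\x_0+\Sg_0\W_t$, $t\le1$, ends in $B$ and stays in some larger ball. The drift is bounded on that ball, so Girsanov's theorem gives the same property for $\X$. Hence $P_1(\x_0,B)>0$, and so $\nu_0(B)>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:A6}]
Let $q(\x)=C(1+\|\x\|)^C$ bound $\|\N(\cdot\,;\be)\|$ on the unit ball around $\x$, for all $\be$. If $hq(\x)\le1$, the backward trajectory from $\x$ cannot leave this ball before time $h$. By Markov's inequality and Lemma \ref{lem:erg}(i), $\Pb(\max_khq(\X_{t_k})>1)\le CNh^m\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
For fixed $\be$, the average differs from $T^{-1}\int_0^Tg(\X_t;\be)\dif t$ by $\OP(h^{1/2})$, so it converges by Lemma \ref{lem:erg}(ii). Its Lipschitz constant in $\be$ is $\OP(1)$, and the limit is continuous. A finite net in the compact set $\Tb$ then gives uniformity.
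\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mart}]
By dominated convergence, the $\partial_\be m_k$ are also martingale differences. With $p=2r$, the inequalities of Morrey and Burkholder give
\[
\E\|M\|_{C^{1/2}}^p\le C\int_{\Theta_\beta}\E\big(\|M(\be)\|^p+\|\partial_\be M(\be)\|^p\big)\dif\be\le C(a\sqrt N)^p. \qedhere
\]
\end{proof}

\subsection{Proof of the comparison}\label{sec:comp}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Fix $k$, write $\x=\X_{t_{k-1}}$ and $\y=\X_{t_k}$, and drop the index $k$. Identities involving the inverse flow are asserted on $\mathcal E_N$, and their remainders are set to zero elsewhere.

\emph{Step 1: the residual.} The first three time derivatives of the flow are functions of polynomial growth evaluated along the flow. The flow itself is polynomially bounded, by (A1) forward in time and by (A6) backward. Taylor's formula in $h$ therefore gives
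\[
\Z=\y-\x-h\F(\x)-\tau h\big(\N(\y)-\N(\x)\big)-h^2\bm\rho+R(h^{5/2}),
\]
where $\bm\rho=\frac12\A^2(\x-\bb)+(1-\tau)\A\N(\x)+(\frac12-\tau)D\N(\x)\N(\x)$. In the coefficient of $h^2$ we replaced $\y$ by $\x$, at a cost $R(h^{5/2})$. Define
\[
\bm\Delta(\uu)=\N(\x+h\F_0(\x)+\uu)-\N(\x),\qquad \Gm(\uu)=\A\uu+2\tau\bm\Delta(\uu).
\]
By \eqref{eq:eps}, $\y=\x+h\F_0(\x)+\bxi+R(h^{3/2})$. Hence
\begin{equation}\label{eq:Z}
\Z=\ep-h\Um,\qquad \Um=\de+\tau\bm\Delta(\bxi)+h\bm\rho+R(h^{3/2}),
\end{equation}
and the trace terms in \eqref{eq:trunc} form a divergence:
\begin{equation}\label{eq:div}
h\tr\A+2\tau h\tr D\N(\y)=h\dv\Gm(\bxi)+R(h^2).
\end{equation}

\emph{Step 2: the quadratic terms.} We have $h^{-1}\|\Z\|_\V^2=h^{-1}\|\ep\|_\V^2-2\langle\ep,\Um\rangle_\V+h\|\Um\|_\V^2$. From \eqref{eq:eps}, \eqref{eq:Z} and $\bm\Delta(\bxi)=D\N(\x)\bxi+R(h)$,
\begin{align*}
-2\langle\ep,\Um\rangle_\V&=-2\langle\bxi,\de\rangle_\V-2\tau\langle\bxi,\bm\Delta(\bxi)\rangle_\V+\big\{-2h\langle\bxi,\bm\rho\rangle_\V-2\langle\bxi',\de\rangle_\V\big\}+R(h^2),\\
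h\|\Um\|_\V^2&=h\|\de\|_\V^2+\big\{2\tau h\langle\de,D\N(\x)\bxi\rangle_\V\big\}+R(h^2),\\
-\langle\Z,\A\Z\rangle_\V&=-\langle\bxi,\A\bxi\rangle_\V+\big\{h\langle\bxi,\A\de\rangle_\V+h\langle\de,\A\bxi\rangle_\V\big\}+R(h^2).
\end{align*}
Let $\ell$ be the sum of the terms in braces. It is $R(h^{3/2})$, and it is linear in $(\bxi,\bxi')$ with $\mathcal F_{t_{k-1}}$-measurable coefficients. Put
\[
m_k(\be,\V)=h\dv\Gm(\bxi)-\langle\bxi,\Gm(\bxi)\rangle_\V+\ell .
\]
Adding \eqref{eq:div} and summing over $k$, we find that \eqref{eq:trunc} equals
\begin{equation}\label{eq:sum}
N\Lambda_N(\V)+\sum_{k=1}^N\Big(h\|\de_k\|_\V^2-2\langle\bxi_k,\de_k\rangle_\V+m_k(\be,\V)\Big)+\OP(Nh^2),
\end{equation}
uniformly in $\te$. The summands contain no flow, so they are defined on the whole probability space.

\emph{Step 3: replacing $\V$ by $\V_0$.} The summands in \eqref{eq:sum} are affine in $\V^{-1}$. Their coefficients are $R(h)$, except in the term $\langle\bxi_k,\de_k\rangle_\V$. For that term, Lemma \ref{lem:mart} with $a=h^{1/2}$ gives
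\begin{equation}\label{eq:noise}
\sup_\be\Big\|\sum_{k=1}^N\bxi_k\de_k(\be)^\top\Big\|=\OP(\sqrt T).
\end{equation}
Since $\|\V^{-1}-\V_0^{-1}\|\le C\|\V-\V_0\|$, the sum in \eqref{eq:sum} differs from its value at $\V_0$ by at most $\OP(T)\|\V-\V_0\|$, uniformly in $\te$. That value is $\Gamma_N(\be)+\sum_km_k(\be,\V_0)$.

\emph{Step 4: the cancellation.} Given $\mathcal F_{t_{k-1}}$, the map $\Gm$ is fixed and $\bxi\sim\mathcal N(\bm0,h\V_0)$. The density $\varphi$ of $\bxi$ satisfies $h\nabla\varphi(\uu)=-\V_0^{-1}\uu\,\varphi(\uu)$. Since $\Gm$ and its Jacobian have polynomial growth,
\[
\E\big[h\dv\Gm(\bxi)-\langle\bxi,\Gm(\bxi)\rangle_{\V_0}\,\big|\,\mathcal F_{t_{k-1}}\big]=h\int\dv(\varphi\,\Gm)(\uu)\dif\uu=0 .
\]
The term $\ell$ is also conditionally centered, so the $m_k(\be,\V_0)$ are martingale differences. By (A2) and the mean value theorem, $\Gm(\bxi)$ and $\partial_\be\Gm(\bxi)$ are $R(h^{1/2})$. Thus $m_k$ and $\partial_\be m_k$ are $R(h)$; they involve at most two derivatives of $\N$. Lemma \ref{lem:mart} gives $\sup_\be|\sum_km_k(\be,\V_0)|=\OP(h\sqrt N)$. This proves the proposition for \eqref{eq:trunc}.

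\emph{Step 5: the full objective function.} From $\Om_h/h=\V+\frac h2(\A\V+\V\A^\top)+O(h^2)$ we obtain, uniformly in $\te$,
\[
\log\det(\Om_h/h)=\log\det\V+h\tr\A+O(h^2),\qquad
\Om_h^{-1}=\tfrac1h\V^{-1}-\tfrac12(\V^{-1}\A+\A^\top\V^{-1})+O(h).
\]
By Liouville's formula,
\[
-2\log|\det D\f_{-\tau h}(\y)|=2\int_0^{\tau h}\tr D\N(\f_{-t}(\y))\dif t=2\tau h\tr D\N(\y)+R(h^2).
\]
Since $\Z=R(h^{1/2})$, the functions \eqref{eq:full} and \eqref{eq:trunc} differ by $\OP(Nh^2)$, uniformly in $\te$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The vectors $h^{-1/2}\bxi_k$ are independent $\mathcal N(\bm0,\V_0)$. Together with \eqref{eq:eps}, this gives
\begin{equation}\label{eq:Q}
\Q_N=\frac1T\sum_{k=1}^N\bxi_k\bxi_k^\top+\OP(h)=\V_0+\OP(\eta_N/T).
\end{equation}
We may therefore work on $\mathcal E_N\cap\{\Q_N\in\mathcal V\}$, whose probability tends to one. For $\V\in\mathcal V$, the eigenvalues $\lambda_i$ of $\V^{-1/2}\Q_N\V^{-1/2}$ lie in a fixed compact subset of $(0,\infty)$. On that set $\lambda-1-\log\lambda$ is at least a constant multiple of $(\lambda-1)^2$. So for some constant $c>0$,
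\[
\Lambda_N(\V)-\Lambda_N(\Q_N)=\sum_{i=1}^d(\lambda_i-1-\log\lambda_i)\ge2c\|\V-\Q_N\|^2 .
\]
Put $e_N=\|\hat\V_N-\Q_N\|$. For every $\be$ we have $\mathcal L_N(\hat\be_N,\hat\V_N)\le\mathcal L_N(\be,\Q_N)$. Apply Proposition \ref{prop:main} to both sides and use \eqref{eq:Q}:
\[
2cNe_N^2+\Big(\Gamma_N(\hat\be_N)-\min_\be\Gamma_N(\be)\Big)\le K_NNh\,e_N+\OP(\eta_N).
\]
Now $K_NNh\,e_N\le cNe_N^2+K_N^2Nh^2/(4c)$ and $Nh^2\le\eta_N$. Both terms on the left are nonnegative, so each is $\OP(\eta_N)$.
\end{proof}

\subsection{Proof of consistency}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Since $\eta_N=o(T)$, Corollary \ref{cor:main} and \eqref{eq:Q} give $\hat\V_N\xrightarrow{\Pb}\V_0$. As $\Gamma_N(\be_0)=0$, the corollary also gives $\Gamma_N(\hat\be_N)/T\le\oP(1)$. By Lemma \ref{lem:lln} and \eqref{eq:noise}, $\Gamma_N/T$ converges uniformly in probability to
\[
\gamma(\be)=\int\|\F(\x;\be)-\F_0(\x)\|_{\V_0}^2\dif\nu_0(\x).
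\]
Hence $\gamma(\hat\be_N)\xrightarrow{\Pb}0$. The function $\gamma$ is continuous on the compact set $\Tb$. By (A5) and Lemma \ref{lem:erg}(iii), it vanishes only at $\be_0$. Therefore $\hat\be_N\xrightarrow{\Pb}\be_0$.
\end{proof}

\subsection{Proof of asymptotic normality}\label{sec:norm}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Now $\eta_N\to0$. Condition (A6) holds by Lemma \ref{lem:A6}, so Corollary \ref{cor:main} and Theorem \ref{thm:cons} apply.

\emph{The drift parameter.} Write $\de_k(\be)=\J_k(\be)(\be-\be_0)$, where $\J_k(\be)=\int_0^1\partial_\be\F(\X_{t_{k-1}};\be_0+t(\be-\be_0))\dif t$ is $C^1$. With $\uu=\sqrt T(\be-\be_0)$, we have exactly
\[
\Gamma_N(\be)=\uu^\top\mathbf H_N(\be)\uu-2\uu^\top\M_N(\be),
\]
where
\[
\mathbf H_N=\frac1N\sum_{k=1}^N\J_k^\top\V_0^{-1}\J_k,\qquad
\M_N=\frac1{\sqrt T}\sum_{k=1}^N\J_k^\top\V_0^{-1}\bxi_k .
\]
By Lemma \ref{lem:lln}, $\mathbf H_N$ converges uniformly to a continuous function whose value at $\be_0$ is $\Cm_\beta$. By Lemma \ref{lem:mart}, $\|\M_N\|_{C^{1/2}}=\OP(1)$. So along any random sequence $\be\xrightarrow{\Pb}\be_0$,
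\[
\Gamma_N(\be)=\uu^\top\Cm_\beta\uu-2\uu^\top\M_N(\be_0)+\oP(1)(1+\|\uu\|^2).
\]
Evaluate this at $\hat\uu=\sqrt T(\hat\be_N-\be_0)$ and at $\uu^*=\Cm_\beta^{-1}\M_N(\be_0)=\OP(1)$. The point $\be_0+\uu^*/\sqrt T$ lies in $\Theta_\beta$ with probability tending to one. Subtracting the two expansions and using Corollary \ref{cor:main}, we get
\[
(\hat\uu-\uu^*)^\top\Cm_\beta(\hat\uu-\uu^*)\le\oP(1)\big(1+\|\hat\uu-\uu^*\|^2\big).
\]
Since $\Cm_\beta$ is positive definite,
\begin{equation}\label{eq:linb}
\sqrt T(\hat\be_N-\be_0)=\Cm_\beta^{-1}\M_N(\be_0)+\oP(1).
\end{equation}

\emph{The diffusion parameter.} Let $\B_j=\V_0^{-1}\mathbf E_j\V_0^{-1}$. The $j$-th coordinate of $\Cm_\varsigma(\hat\vs_N-\vs_0)$ is $\frac12\tr(\B_j(\hat\V_N-\V_0))$. By Corollary \ref{cor:main} and \eqref{eq:Q}, $\hat\V_N=T^{-1}\sum_k\bxi_k\bxi_k^\top+\oP(N^{-1/2})$. Hence
\begin{equation}\label{eq:lins}
\sqrt N(\hat\vs_N-\vs_0)=\Cm_\varsigma^{-1}\bm\zeta_N+\oP(1),\qquad
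\zeta_N^{(j)}=\frac1{2\sqrt N}\sum_{k=1}^N\Big(\frac1h\bxi_k^\top\B_j\bxi_k-\tr(\B_j\V_0)\Big).
\end{equation}

\emph{The joint limit.} The vector $(\M_N(\be_0),\bm\zeta_N)$ is a sum of $N$ martingale differences of size $R(N^{-1/2})$. Their fourth moments therefore add up to $O(1/N)$. The sum of their conditional covariances has three distinct blocks.
\begin{itemize}
\item The drift block is $\mathbf H_N(\be_0)$, which tends to $\Cm_\beta$ in probability.
\item The diffusion block has entries $\frac14\cdot2\tr(\B_i\V_0\B_j\V_0)=[\Cm_\varsigma]_{ij}$, by the covariance formula for Gaussian quadratic forms.
\item The cross block is zero, because odd moments of $\bxi_k$ vanish.
\end{itemize}
The martingale central limit theorem gives $(\M_N(\be_0),\bm\zeta_N)\xrightarrow{d}\mathcal N(\bm0,\Cm(\te_0))$. Equations \eqref{eq:linb} and \eqref{eq:lins} finish the proof.
\end{proof}

\section{Auxiliary properties}\label{sec:tools}

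Apart from calculus and basic facts about ordinary differential equations, the proofs use five textbook results. The last two are needed only for Lemma \ref{lem:erg}.

\medskip\noindent\textbf{Morrey's inequality} (Adams and Fournier, 2003, Theorem 4.12). Let $O\subset\mathbb R^r$ be bounded, open and convex, and let $p=2r$. There is a constant $C$ such that $\|g\|_{C^{1/2}}^p\le C\int_O(|g|^p+\|\nabla g\|^p)$ for all $g\in C^1(\overline O)$.

\medskip\noindent\textbf{Burkholder's inequality} (Hall and Heyde, 1980, Theorem 2.10, followed by Minkowski's inequality). For martingale differences $m_k$ and $p\ge2$,
\[
\E\Big|\sum_km_k\Big|^p\le C_p\Big(\sum_k(\E|m_k|^p)^{2/p}\Big)^{p/2}.
\]

\noindent\textbf{Martingale central limit theorem} (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it, with the Cram\'er--Wold device). Let $\mathbf m_{N,k}$ be a vector martingale difference array for filtrations $(\mathcal G_{N,k})_k$. Suppose that $\sum_k\E\|\mathbf m_{N,k}\|^4\to0$ and that $\sum_k\E[\mathbf m_{N,k}\mathbf m_{N,k}^\top\mid\mathcal G_{N,k-1}]$ tends in probability to a deterministic matrix $\Cm$. Then $\sum_k\mathbf m_{N,k}\xrightarrow{d}\mathcal N(\bm0,\Cm)$.

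\medskip\noindent\textbf{Girsanov's theorem.} Let $\mathbf a_t$ be progressively measurable with $\|\mathbf a_t\|\le\kappa$ for a constant $\kappa$, and let $L=\exp(-\int_0^1\mathbf a_t^\top\mathrm d\W_t-\frac12\int_0^1\|\mathbf a_t\|^2\dif t)$. Under the probability $L\cdot\Pb$, the process $\W_t+\int_0^t\mathbf a_s\dif s$, $t\le1$, is a Brownian motion. Also $\E L^{-1}\le e^{\kappa^2}$, because $L^{-1}\exp(-\int_0^1\|\mathbf a_t\|^2\dif t)$ is the density associated with $-\mathbf a$.

\medskip\noindent\textbf{Birkhoff's ergodic theorem for Markov processes.} Let $\nu$ be an invariant probability of a Markov process with continuous paths. Suppose that $P_1\mathbf 1_B=\mathbf 1_B$ $\nu$-a.e.\ implies $\nu(B)\in\{0,1\}$. Then, for each $g\in L^1(\nu)$ and $\nu$-almost every starting point, $T^{-1}\int_0^Tg(\X_t)\dif t\to\int g\dif\nu$ almost surely.

\end{document}
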